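# On the effect of signal-dependent errors in deconvolution with an estimated error density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Neumann showed that estimating the error density from $N$ extra observations adds $N^{-((\beta/\alpha)\wedge1)}$ to the minimax $L_2$-risk in deconvolution, where $\beta$ is the smoothness of the target density and $\alpha$ is the degree of ill-posedness. His errors are independent of the signal. We determine how far this assumption can be relaxed. The target density has compact support. The error law may depend on the true value, is still assumed to be ill-posed of degree $\alpha$, and is calibrated at known reference values. For classes in which the conditional characteristic function has $s$ derivatives in the true value, we find the minimax rate up to constants. Neumann's rate survives if and only if $\beta<\alpha$, these derivatives decay at the full rate $|\omega|^{-\alpha}$, and $s\ge\alpha(2\beta+1)/(2(\alpha-\beta))$. The lower bounds hold for asymptotically vanishing dependence and for every sequential choice of the reference values.

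*Mathematics Subject Classification.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Deconvolution, calibration, signal-dependent errors, minimax lower bounds.

## 1. Introduction

Optimal rates for deconvolution with a known error density go back to Carroll and Hall (1988) and Fan (1991). Neumann (1997) replaced knowledge of the error density by a sample of $N$ pure errors, observed alongside $n$ contaminated observations. For Sobolev smoothness $\beta$ and an error characteristic function of order $|\omega|^{-\alpha}$, he obtained the minimax rate

$$n^{-2\beta/(2\beta+2\alpha+1)}+N^{-((\beta/\alpha)\wedge1)}.\tag{1.1}$$

Thus a calibration sample much smaller than the main sample is as good as exact knowledge. Johannes (2009) treated general source conditions, and Comte and Lacour (2011) gave data-driven estimators. In all this work the errors are independent of the signal. Error laws varying with the observation or with observed covariates appear in Delaigle and Meister (2008) and Zhao, Liu and Wang (2026).

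At the other extreme are inverse problems whose operator has no translation structure and is observed in white noise. Efromovich and Koltchinskii (2001) and Hoffmann and Reiß (2008) showed that the two noise levels then enter with the same exponent, so the saving in (1.1) disappears. Two intermediate results are closest to ours. For operators with known invariant blocks of dimension $\ell^{d-1}$, Delattre, Hoffmann, Picard and Vareschi (2012) found the exponent $1\wedge2\beta/(2\alpha+d-1)$, up to logarithms. They suggested that suitable conditions should produce a continuous range of such exponents. Hoffmann and Reiß (2008, Theorem 5.5) proved an improved upper bound, with logarithmic factors, for operators that are sparse in a wavelet basis.

The accuracy of an instrument often varies with the quantity being measured. It is therefore natural to ask how much dependence (1.1) tolerates. In the present paper the target density is supported in $[0,1]$ and the operator remains ill-posed of degree $\alpha$. The conditional characteristic function of the error has $s>1/2$ derivatives in the true value, of order $|\omega|^{\theta-\alpha}$ for some $\theta\ge0$. For these classes, with a sufficiently large radius, we prove that the minimax rate is

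$$\psi(n,N)=n^{-2\beta/(2\beta+2\alpha+1)}+N^{-2\beta/(2\alpha+\delta)}+N^{-2b/(2b+2\alpha+1)},\tag{1.2}$$

where

$$\delta=\min\Big\{1,\frac{\theta}{s-1/2}\Big\},\qquad b=\max\{\beta,\ s-1/2-\theta\}.$$

The second term has the form anticipated by Delattre et al., although there are no invariant blocks here. The third has the form of the upper bound of Hoffmann and Reiß, and we show that it cannot be avoided in our classes.

Formula (1.2) gives the exact range of validity of Neumann's rate in this scale. If $\beta<\alpha$ and $\theta=0$, independence can be replaced by an explicit finite number of derivatives, and by no smaller number. In all other cases no finite number suffices. We also show that (1.1) can be destroyed by a dependence that no test detects.

## 2. A regularization scheme for signal-dependent errors

Let $I=[-1,2]$, and let $k(\cdot|x)$, $x\in I$, be the error density at the true value $x$. We observe

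$$Y_j=X_j+\varepsilon_j,\qquad X_j\sim f,\quad\varepsilon_j|X_j\sim k(\cdot|X_j),\qquad j=1,\dots,n,\tag{2.1}$$

where the pairs $(X_j,\varepsilon_j)$ are i.i.d. The calibration experiment measures known reference values $X_j^*\in I$ with fresh errors:

$$Y_j^*=X_j^*+\varepsilon_j^*,\qquad\varepsilon_j^*|X_j^*\sim k(\cdot|X_j^*),\qquad j=1,\dots,N.\tag{2.2}$$

In the *standard design* the $X_j^*$ are i.i.d. and independent of (2.1). Their density $p$ is a fixed $C^\infty$ density supported in $(-1,2)$ and equal to $1/2$ on $[0,1]$. In a *sequential design*, $X_j^*$ may be any randomized function of the $Y$'s and the earlier calibration data.

Write $\widetilde h(\omega)=\int e^{i\omega x}h(x)dx$, $\langle\omega\rangle=1+|\omega|$ and

$$\|h\|_t^2=\frac1{2\pi}\int|\widetilde h(\omega)|^2\langle\omega\rangle^{2t}d\omega,\qquad\|h\|=\|h\|_0.$$

For a function on $I$, let $\|\cdot\|_{s,I}$ be the infimum of $\|\cdot\|_s$ over its extensions to the line. Put

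$$Kh(y)=\int_Ik(y-x|x)h(x)\,dx,\qquad\varphi(x,\omega)=\int e^{i\omega z}k(z|x)\,dz,$$

so that $Y_j$ has density $Kf$.

Fix $\alpha,\beta>0$, $s>1/2$, $\theta\ge0$ and a radius $R$. Let $\mathcal F$ be the set of densities $f$ that vanish outside $[0,1]$ and satisfy $\|f\|_\beta\le R$. Let $\mathcal K$ be the set of conditional densities with the following two properties.

**(A1)** $K1_I\le R$, and all real $h\in L_2$ vanishing outside $I$ satisfy
$$R^{-1}\|h\|\le\|Kh\|_\alpha\le R\|h\|,\qquad\|Kh\|_{\alpha+\beta}\le R\|h\|_\beta.$$

**(A2)** $\|\varphi(\cdot,\omega)\|_{s,I}\le R\langle\omega\rangle^{\theta-\alpha}$ for all $\omega$.

The first condition fixes the degree of ill-posedness and the second limits the dependence. Neumann's independent errors, with $|\varphi(\omega)|\asymp\langle\omega\rangle^{-\alpha}$, satisfy both for every $s$, with $\theta=0$ and $R$ large. Unless stated otherwise, constants $c,C>0$ depend only on $\alpha,\beta,s,\theta,R$ and $p$.

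We construct the estimator for the standard design. Let

$$Ah(\omega)=\langle\omega\rangle^\alpha\,\widetilde{Kh}(\omega).$$

We view $A$ as an operator from the real space $L_2[0,1]$ to the complex space $L_2(d\omega/2\pi)$. The latter is regarded as a real Hilbert space, and its norm is also denoted by $\|\cdot\|$. Adjoints refer to these two spaces.

Given a cutoff $H\ge1$ and a block of $m$ calibration pairs, define

$$\widehat\Phi(\omega,t)=\frac1m\sum_j\exp(i\omega Y_j^*-itX_j^*),\qquad\Phi=E\widehat\Phi,$$

$$S=\big\{(\omega,t)\in[-H,H]^2:\ \langle\omega\rangle^{2\alpha}/m\le\langle\omega\rangle^{2\theta}\langle t-\omega\rangle^{-2s}\big\},$$

$$\widehat Ah(\omega)=\frac{\langle\omega\rangle^\alpha}{\pi}\int1_S(\omega,t)\,\widehat\Phi(\omega,t)\,\widetilde h(t)\,dt.\tag{2.3}$$

On the diagonal $t=\omega$, $\widehat\Phi$ is the empirical characteristic function of the errors. For $\theta=0$, the set $S$ is a band around this diagonal. The band closes where $\langle\omega\rangle^{-\alpha}=m^{-1/2}$, which is the level of Neumann's threshold.

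Let $A_H$ be defined as in (2.3), with $\Phi$ and $[-H,H]^2$ in place of $\widehat\Phi$ and $S$. Set

$$q=\max\{2\alpha+\delta,\ \beta(2b+2\alpha+1)/b\}.$$

Then $N^{-2\beta/q}$ is the larger of the last two terms of (1.2).

**Lemma 2.1.** *Let $k\in\mathcal K$, $H,M\ge1$ and $m\ge MH^q$. For every fixed $h\in L_2[0,1]$ and $w\in L_2(d\omega/2\pi)$,*

$$\|(A-A_H)h\|\le CH^{-\beta}\|h\|_\beta,\tag{2.4}$$
$$E\|(\widehat A-A_H)h\|^2\le CH^{-2\beta}\|h\|_\beta^2,\tag{2.5}$$
$$E\|(\widehat A-A_H)^*w\|^2\le CM^{-1+1/(2s)}\|w\|^2.\tag{2.6}$$

The lemma controls $\widehat A$ only on fixed vectors, not in operator norm. This suffices if the error is reduced by a constant factor at a time, each time with new calibration data. We use a coarse-to-fine version of classical iterated Tikhonov regularization; see Engl, Hanke and Neubauer (1996).

Let $m_j=\lceil M2^{jq}\rceil$. Let $J\ge0$ be the largest integer with

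$$m_1+\dots+m_J\le N,\qquad2^{J(2\beta+2\alpha+1)}\le n.$$

Compute $\widehat A_1,\dots,\widehat A_J$ from disjoint blocks of sizes $m_j$, with cutoffs $2^j$, and put

$$\widehat g_j(\omega)=1(|\omega|\le2^j)\,\langle\omega\rangle^\alpha\,\frac1n\sum_{l=1}^ne^{i\omega Y_l}.$$

Starting from any fixed $\widehat f_0\in\mathcal F$, define

$$\widehat f_j=\arg\min_{h\in\mathcal F}\Big\{\|\widehat A_jh-\widehat g_j\|^2+\lambda^2\|h-\widehat f_{j-1}\|^2\Big\},\qquad\lambda^2=2^{-2\beta-3}R^{-2}.\tag{2.7}$$

The criterion is continuous and strongly convex, and $\mathcal F$ is closed and convex. Hence the minimizer exists and is unique.

**Theorem 2.1.** *Assume (2.1) and (2.2) with the standard design. If $M$ is a sufficiently large constant, then for all $n,N\ge1$,*

$$\sup_{f\in\mathcal F,\,k\in\mathcal K}E\|\widehat f_J-f\|^2\le C\psi(n,N).$$

## 3. Optimality of the method

Throughout this section $R\ge R_0$, where $R_0$ depends only on $\alpha,\beta,s$ and $\theta$.

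### 3.1. The additional difficulty caused by the dependence

The lower bounds use only small perturbations of one independent error law. Let $k_0=(\gamma_1+\gamma_2)/2$, where $\gamma_1$ is the symmetrized gamma density with Fourier transform $(1+\omega^2)^{-\alpha/2}$ and $\gamma_2$ is the standard Cauchy density. With $\rho=\alpha/(4b+4\alpha+2)$, put

$$\mathcal K_N=\big\{k\in\mathcal K:\ |k(z|x)-k_0(z)|\le N^{-\rho}k_0(z)\text{ for all }x\in I,\ z\ne0\big\}.$$

**Theorem 3.1.** *Assume (2.1) and (2.2) with any sequential design. For all $n,N\ge1$ and every estimator $\overline f$, even one that is given the density $Kf$,*

$$\sup_{f\in\mathcal F,\,k\in\mathcal K_N}E\|\overline f-f\|^2\ge c\Big(N^{-2\beta/(2\alpha+\delta)}+N^{-2b/(2b+2\alpha+1)}\Big).$$

As in Neumann (1997) and Hoffmann and Reiß (2008), we change $f$ and the operator together so that $Kf$ stays fixed. A convolution acts on each frequency separately, whereas a dependent error law can move a component of $f$ to other frequencies. The two terms come from moving a high frequency to its neighbours, and from moving the frequency zero to a distant band. The second move is effective because the component of a density at frequency zero is never small.

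One might hope to test for independence first and to rely on (1.1) if the test accepts. The next result limits this strategy.

**Theorem 3.2.** *Assume the standard design. There is a density $\chi\in\mathcal F$ with the following property. For each $\epsilon>0$ there are $c_\epsilon>0$ and $N_\epsilon$ such that, for all $N\ge N_\epsilon$, all $n$ and every event $B$ determined by the data, some $(f,k)\in\mathcal F\times\mathcal K_N$ satisfies*

$$\|f-\chi\|^2\ge c_\epsilon N^{-2b/(2b+2\alpha+1/2)},\qquad P_{f,k}(B)\ge P_{\chi,k_0}(B)-\epsilon.$$

For example, let $B$ be the event that a test accepts independence and an estimate lies within half the stated distance of $\chi$. If $B$ is likely under $(\chi,k_0)$, then under $(f,k)$ it is likely that the test accepts and the estimate is wrong by at least half that distance. The squared distance is of larger order than $N^{-((\beta/\alpha)\wedge1)}$ whenever $\beta\ge\alpha$. For $\beta<\alpha$ this is so when $b<\beta(4\alpha+1)/(4(\alpha-\beta))$.

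### 3.2. Rates of convergence and the critical smoothness

**Theorem 3.3.** *Assume (2.1) and (2.2). Uniformly in $n,N\ge1$,*

$$\inf_{\overline f}\ \sup_{f\in\mathcal F,\,k\in\mathcal K}E\|\overline f-f\|^2\asymp\psi(n,N).$$

*This holds for the standard design, and also if the infimum extends over all sequential designs.*

**Corollary 3.1.** *The minimax risk over $\mathcal F\times\mathcal K$ is bounded by a constant multiple of (1.1) for all $n,N$ if and only if*

$$\beta<\alpha,\qquad\theta=0,\qquad s\ge\frac{\alpha(2\beta+1)}{2(\alpha-\beta)}.$$

*Remark 1.* The known-error rate is attained exactly when $N$ is at least of order $n^{q/(2\beta+2\alpha+1)}$. A calibration sample of smaller order than $n$ can therefore suffice if and only if $s>\beta+\theta+1/2$.

*Remark 2.* The estimator (2.7) uses the parameters of the classes; we do not treat adaptation. We also do not claim that the exponent in Theorem 3.2 is sharp.

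## 4. An example

Let $\alpha=2$ and $\beta=1$. Laplace errors with scale $\sigma(x)>0$ have $\varphi(x,\omega)=(1+\sigma(x)^2\omega^2)^{-1}$. If $\sigma$ has $r$ continuous derivatives on $I$, then (A2) holds with $\theta=0$ for all $s\le r$ and large $R$.

Condition (A1) holds, for instance, if $\sigma$ is close to one in $C^2(I)$. In that case $\|\varphi(\cdot,\omega)-(1+\omega^2)^{-1}\|_{2,I}\le\eta\langle\omega\rangle^{-2}$ with $\eta$ small. By the Cauchy–Schwarz inequality, the difference $D$ between $K$ and convolution with the Laplace density satisfies

$$|\widetilde{Dh}(\omega)|^2\le C\eta^2\langle\omega\rangle^{-4}\int|\widetilde h(t)|^2\langle t-\omega\rangle^{-4}dt.$$

Hence $\|Dh\|_2\le C\eta\|h\|$ and $\|Dh\|_3\le C\eta\|h\|_1$. Also $K1_I$ is bounded because $k$ is.

If, besides (A1), one knows only that $x\mapsto k(\cdot|x)$ has $s$ continuous derivatives in $L_1$, then (A2) holds with $\theta=\alpha=2$. Table 1 gives the exponent $2\beta/q$ of $1/N$ for both values of $\theta$. The entries refer to the full classes $\mathcal K$. Neumann's exponent is $1/2$.

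**Table 1**

| $\theta$ | range of $s$ | exponent of $1/N$ |
|---|---|---|
| 0 | $1/2<s\le3/2$ | $2/7$ |
| 0 | $3/2\le s\le3$ | $(2s-1)/(2s+4)$ |
| 0 | $s\ge3$ | $1/2$ |
| 2 | $1/2<s\le7/2$ | $2/7$ |
| 2 | $7/2\le s\le9/2$ | $(2s-5)/(2s)$ |
| 2 | $s\ge9/2$ | $(2s-1)/(4s)$ |

For $\theta=0$, the calibration size needed for the known-error rate has order $n$ when $s=1$, order $n^{16/21}$ when $s=2$, and order $n^{4/7}$ when $s=3$. The last is the same as under independence.

## 5. Proofs

We repeatedly use Peetre's inequality $\langle u+v\rangle^r\le\langle u\rangle^r\langle v\rangle^{|r|}$, valid for all real $r$.

### Proof of Lemma 2.1

*(i) Truncation.* Let $P_H$ be the projection onto frequencies in $[-H,H]$. By Fourier inversion, for $|\omega|\le H$,

$$A_Hh(\omega)=2\langle\omega\rangle^\alpha E\big[e^{i\omega Y^*}P_Hh(X^*)\big]=\langle\omega\rangle^\alpha\big(K(2pP_Hh)\big)^{\sim}(\omega).$$

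Since $h=2ph$, condition (A1) gives

$$\|(A-A_H)h\|\le H^{-\beta}\|Kh\|_{\alpha+\beta}+R\|2p(h-P_Hh)\|\le CH^{-\beta}\|h\|_\beta.$$

This is (2.4).

*(ii) Bias and variance.* On $[-H,H]^2$ let

$$v(\omega,t)=\min\big\{\langle\omega\rangle^{2\alpha}/m,\ \langle\omega\rangle^{2\theta}\langle t-\omega\rangle^{-2s}\big\},$$

and let $v=0$ elsewhere. The minimum equals its first entry on $S$ and its second entry off $S$. Put $W_1(t)=\int v(\omega,t)d\omega$ and $W_2(\omega)=\int v(\omega,t)dt$.

We have $\Phi(\omega,t)=\int p(x)\varphi(x,\omega)e^{i(\omega-t)x}dx$, and multiplication by $p$ is bounded for $\|\cdot\|_s$. Thus (A2) implies

$$\int|\Phi(\omega,t)|^2\langle t-\omega\rangle^{2s}dt\le C\langle\omega\rangle^{2\theta-2\alpha}.$$

The Cauchy–Schwarz inequality on $[-H,H]^2\setminus S$, for fixed $\omega$, now yields

$$|(A_H-E\widehat A)h(\omega)|^2\le C\int v(\omega,t)|\widetilde h(t)|^2dt.\tag{5.1}$$

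Let $h_\omega$ be the function with Fourier transform $1_S(\omega,\cdot)\widetilde h$. Then $\widehat Ah(\omega)$ is the mean of $m$ independent copies of $2\langle\omega\rangle^\alpha e^{i\omega Y^*}h_\omega(X^*)$. Its variance is at most $4m^{-1}\langle\omega\rangle^{2\alpha}\|h_\omega\|^2\sup p$, which is also bounded by the right side of (5.1). Hence

$$E\|(\widehat A-A_H)h\|^2\le C\int W_1(t)|\widetilde h(t)|^2dt.\tag{5.2}$$

For the adjoint, the inner product of $\widehat Ah$ and $w$ equals $(2\pi)^{-1}\mathrm{Re}\int\widetilde h(t)Z(t)dt$, where

$$Z(t)=\frac1\pi\int1_S(\omega,t)\langle\omega\rangle^\alpha\,\overline{w(\omega)}\,\widehat\Phi(\omega,t)\,d\omega.$$

Thus $\|(\widehat A-E\widehat A)^*w\|\le\|Z-EZ\|$. The variable $Z(t)$ is a mean of $m$ independent terms, each equal to $e^{-itX^*}$ times a Fourier integral evaluated at $Y^*$. The density $Kp$ of $Y^*$ is bounded by (A1), so Parseval's identity gives

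$$\mathrm{var}\,Z(t)\le C\int v(\omega,t)|w(\omega)|^2d\omega.$$

By (5.1), the operator $A_H-E\widehat A$ and its adjoint have squared norm at most $C\sup W_1$. Therefore

$$E\|(\widehat A-A_H)^*w\|^2\le C(\sup W_1+\sup W_2)\|w\|^2.\tag{5.3}$$

*(iii) Bounds for the weights.* Write $s'=s-1/2$. For $T\ge1$ let

$$Q(T)=\int_{|\xi|\le3T}\min\{T^{2\alpha}/m,\ T^{2\theta}|\xi|^{-2s}\}\,d\xi.$$

Either using the first entry alone or integrating over the whole line, we get

$$Q(T)\le C\min\Big\{T^{2\alpha+1}/m,\ \big(T^{2\alpha+\theta/s'}/m\big)^{s'/s}\Big\}.\tag{5.4}$$

Both $W_1$ and $W_2$ are at most $CQ(H)$. Since $m\ge MH^{2\alpha+\delta}$, (5.4) gives $Q(H)\le CM^{-s'/s}$. With (5.3), this proves (2.6).

By (5.2), assertion (2.5) will follow from

$$W_1(t)\le CH^{-2\beta}\langle t\rangle^{2\beta},\qquad|t|\le H.\tag{5.5}$$

If $b=\beta$, then $m\ge H^{2\beta+2\alpha+1}$, so $Q(H)\le CH^{-2\beta}$ and (5.5) holds.

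Now let $b>\beta$. Then $\delta=\theta/s'<1$ and $b=s'(1-\delta)$. Put

$$T=\langle t\rangle,\qquad T_0=m^{1/(2b+2\alpha+1)},\qquad T_1=m^{1/(2\alpha+\delta)}.$$

From $m\ge H^q$ we obtain $T_0^{-2b}\le H^{-2\beta}$ and $T\le2H\le2T_1$.

Where $\langle\omega\rangle>2T$, we have $\langle t-\omega\rangle\ge\langle\omega\rangle/2$. These frequencies contribute to $W_1(t)$ at most

$$C\int\min\{\langle\omega\rangle^{2\alpha}/m,\ \langle\omega\rangle^{-2b-1}\}\,d\omega\le CT_0^{-2b}\le CH^{-2\beta}.$$

The other frequencies contribute at most $CQ(T)$. If $T\le T_0$, the first bound in (5.4) gives $Q(T)\le CT_0^{-2b}$. If $T_0\le T\le2T_1$, the second gives

$$T^{-2\beta}Q(T)\le CT^{-2\beta}\big(T^{2\alpha+\delta}/m\big)^{s'/s}.$$

The right side is monotone in $T$, so it suffices to check the endpoints. At $T_0$ it equals $CT_0^{-2\beta-2b}$, because $2b+1-\delta=2s(1-\delta)$. At $2T_1$ it is at most $CT_1^{-2\beta}$. Both values are at most $CH^{-2\beta}$, which proves (5.5). □

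### Proof of Theorem 2.1

Write $\Delta_j=\widehat f_j-f$ and denote inner products by $(\cdot,\cdot)$. Fix $1\le j\le J$, and abbreviate $H=2^j$, $\widehat A=\widehat A_j$ and $d=\widehat g_j-\widehat Af$. By (A1) and the choice of $J$,

$$E\|\widehat g_j-Af\|^2\le CH^{2\alpha+1}/n+H^{-2\beta}\|Kf\|_{\alpha+\beta}^2\le CH^{-2\beta}.$$

Together with (2.4) and (2.5), this gives $E\|d\|^2\le CH^{-2\beta}$.

The criterion in (2.7) has a nonnegative derivative at $\widehat f_j$ in the direction $f-\widehat f_j$. This says that

$$\|\widehat A\Delta_j\|^2+\lambda^2\|\Delta_j\|^2\le(d,\widehat A\Delta_j)+\lambda^2(\Delta_{j-1},\Delta_j).\tag{5.6}$$

By (A1), $A^*A$ is invertible. The vector $w=A(A^*A)^{-1}\Delta_{j-1}$ satisfies

$$A^*w=\Delta_{j-1},\qquad\|w\|\le R\|\Delta_{j-1}\|.$$

It is a function of the $Y$'s and the earlier blocks, and is therefore independent of $\widehat A$. Since $\|\Delta_j\|_\beta\le2R$, the deterministic bound (2.4) gives

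$$(\Delta_{j-1},\Delta_j)=(w,A\Delta_j)\le\|w\|\,\|\widehat A\Delta_j\|+\|(\widehat A-A_H)^*w\|\,\|\Delta_j\|+CH^{-\beta}\|w\|.$$

Insert this in (5.6) and use

$$(\|d\|+\lambda^2\|w\|)\|\widehat A\Delta_j\|\le\|\widehat A\Delta_j\|^2+\tfrac12(\|d\|^2+\lambda^4\|w\|^2).$$

Applying $2xy\le x^2+y^2$ to the two remaining products, we obtain

$$\|\Delta_j\|^2\le\lambda^{-2}\big(\|d\|^2+CH^{-2\beta}\big)+2\lambda^2\|w\|^2+\|(\widehat A-A_H)^*w\|^2.$$

Choose $M$ so that the factor in (2.6) is at most $2^{-2\beta-2}R^{-2}$. Applying (2.6) conditionally on $w$ gives

$$E\|\Delta_j\|^2\le C2^{-2j\beta}+2^{-2\beta-1}E\|\Delta_{j-1}\|^2.$$

As $\|\Delta_0\|\le2R$, induction shows that $E\|\Delta_J\|^2\le C2^{-2J\beta}$. By maximality of $J$, either $N\le C2^{Jq}$ or $n\le C2^{J(2\beta+2\alpha+1)}$. In both cases $2^{-2J\beta}\le C\psi(n,N)$. □

### Proof of Theorem 3.1

In this proof constants depend only on $\alpha,\beta,s$ and $\theta$. Note that

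$$\widetilde k_0(\omega)\asymp\langle\omega\rangle^{-\alpha},\qquad k_0(z)\ge c\langle z\rangle^{-2}.$$

*(i) Construction of the hypotheses.* Let $\chi$ be the convolution of the uniform density on $[0,1/2]$ with a fixed $C^\infty$ density supported in $(0,1/2)$. Then $\chi$ is smooth and supported in $(0,1)$, and $\widetilde\chi$ vanishes at all nonzero multiples of $4\pi$.

The construction has three parameters: an integer $L\ge1$, a frequency $\nu\in\{0,4\pi,8\pi,\dots\}$ and an amplitude $a>0$. If $\nu=0$, set $\mu=1$ and $f_0=\chi$. Otherwise set

$$\mu=\nu^{-\beta}/4,\qquad f_0(x)=\chi(x)(1+2\mu\cos\nu x).$$

In both cases $f_0$ is a density with $f_0\ge\chi/2$ and $\|f_0\|_\beta\le C$.

Put $H=\nu+L$ and $\omega_l=\nu+4\pi(L+l)$ for $l=1,\dots,L$, so that $\omega_l\asymp H$. For $\tau\in\{-1,1\}^L$ define

$$D_\tau(x)=\chi(x)\sum_l\tau_le^{i\omega_lx},\qquad u_l=k_0*(\chi e^{i\omega_l\cdot}),\qquad U_\tau=\sum_l\tau_lu_l,$$

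$$f_\tau=f_0+a\,\mathrm{Re}\,D_\tau,\qquad k_\tau(z|x)=k_0(z)-\frac a\mu\,\mathrm{Re}\big\{e^{-i\nu x}U_\tau(x+z)\big\}.\tag{5.7}$$

The zeros of $\widetilde\chi$ give

$$\int f_\tau=1,\qquad\int k_\tau(z|x)dz=1,\qquad\widetilde f_\tau(-\nu)=\mu.$$

For real $h$ supported in $I$, the operator belonging to $k_\tau$ is

$$K_\tau h=k_0*h-\frac a\mu\,\mathrm{Re}\{\widetilde h(-\nu)U_\tau\}.\tag{5.8}$$

Since $U_\tau=k_0*D_\tau$, it follows that

$$K_\tau f_\tau=k_0*f_0\quad\text{for every }\tau.\tag{5.9}$$

For a sufficiently small constant $\eta\in(0,1)$, we impose the conditions

$$a\sqrt L\,H^\beta\le\eta,\qquad\frac a\mu L^sH^{-\theta}\le\eta.\tag{5.10}$$

Because $1/\mu\le4\langle\nu\rangle^\beta\le4H^\beta$, the first implies $(a/\mu)\sqrt L\le4\eta$.

*(ii) Nonnegativity for most signs.* We first show that

$$|u_l^{(j)}(y)|\le CH^{j-\alpha}\langle y\rangle^{-3},\qquad j=0,1.\tag{5.11}$$

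The part coming from $\gamma_1$ has Fourier transform $\frac12(-i\omega)^j(1+\omega^2)^{-\alpha/2}\widetilde\chi(\omega+\omega_l)$. By Peetre's inequality, this function and its first three derivatives have $L_1$-norm at most $CH^{j-\alpha}$, which gives the bound for this part. Since $\widetilde\chi(\omega_l)=0$, the part coming from $\gamma_2$ equals

$$\frac12\int\big[\gamma_2^{(j)}(y-x)-\gamma_2^{(j)}(y)\big]\chi(x)e^{i\omega_lx}dx.$$

For $x\in[0,1]$, the bracket and all its $x$-derivatives are $O(\langle y\rangle^{-3})$. Integrating by parts $\lceil\alpha\rceil$ times completes the proof of (5.11).

Now take either $F_l(y)=e^{i\omega_ly}/(1+y^2)$ or $F_l(y)=H^\alpha(1+y^2)u_l(y)$. In both cases $|F_l|+H^{-1}|F_l'|\le C\langle y\rangle^{-1}$. Let $\tau$ be uniform on the cube and $F=\sum\tau_lF_l$. Put $\kappa=(\alpha\wedge\beta)/2$ and $r=\max\{2,2/\kappa\}$. The inequalities of Hölder and Khintchine give

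$$E\sup|F|^r\le r\int E\big(|F|^{r-1}|F'|\big)dy\le CHL^{r/2}.$$

By Markov's inequality, there is a set $G$ containing a fraction at least $1-1/(4H)$ of the cube on which

$$\sup_{0\le x\le1}\Big|\sum_l\tau_le^{i\omega_lx}\Big|+H^\alpha\sup_y\langle y\rangle^2|U_\tau(y)|\le C\sqrt L\,H^\kappa.$$

For $\tau\in G$, $x\in I$ and small $\eta$, the first condition in (5.10) therefore yields

$$|f_\tau-f_0|\le\chi/4,\qquad|k_\tau(z|x)-k_0(z)|\le\tfrac12H^{-\alpha/2}k_0(z).\tag{5.12}$$

So $f_\tau$ and $k_\tau(\cdot|x)$ are densities, and $K_\tau1_I\le3/2$.

*(iii) Membership in the classes.* The sum $\sum_l|\widetilde\chi(\omega+\omega_l)|$ is uniformly bounded and dominates $|\widetilde D_\tau(\omega)|$. Hence, for $t\in\{0,\beta\}$,

$$\|D_\tau\|_t^2\le C\sum_l\int|\widetilde\chi(\omega+\omega_l)|\langle\omega\rangle^{2t}d\omega\le CLH^{2t},\qquad\|U_\tau\|_{\alpha+t}\le C\sqrt L\,H^t.$$

In particular $\|f_\tau\|_\beta\le C$.

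If $h$ is supported in $I$, then $|\widetilde h(-\nu)|\le C\langle\nu\rangle^{-t}\|h\|_t$. To see this, pair $h$ with $e^{-i\nu x}$ times a smooth cutoff equal to one on $I$; this product has $\|\cdot\|_{-t}$-norm at most $C\langle\nu\rangle^{-t}$. By (5.8) and (5.10),

$$\|K_\tau h-k_0*h\|_{\alpha+t}\le C\frac a\mu\sqrt L\,H^t\langle\nu\rangle^{-t}\|h\|_t\le C\eta\|h\|_t,\qquad t\in\{0,\beta\}.$$

This proves (A1) for small $\eta$ and large $R_0$.

The conditional characteristic function of $k_\tau$ is

$$\widetilde k_0(\omega)-\frac a{2\mu}\Big\{e^{-i(\omega+\nu)x}\,\widetilde U_\tau(\omega)+e^{-i(\omega-\nu)x}\,\overline{\widetilde U_\tau(-\omega)}\Big\}.$$

We have $\|e^{i\xi\cdot}\|_{s,I}\le C\langle\xi\rangle^s$. Since $|\omega_l-\nu|\le8\pi L$, Peetre's inequality gives

$$\langle\omega+\nu\rangle^s\langle\omega\rangle^{\alpha-\theta}|\widetilde U_\tau(\omega)|\le CL^sH^{-\theta}\sum_l\langle\omega+\omega_l\rangle^{s+\theta}|\widetilde\chi(\omega+\omega_l)|\le CL^sH^{-\theta}.$$

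The same bound at $-\omega$ handles the second term in braces. The second condition in (5.10) now gives (A2). Thus $(f_\tau,k_\tau)\in\mathcal F\times\mathcal K$ for every $\tau\in G$.

*(iv) Indistinguishability.* Let $\tau,\tau'\in G$ differ only in coordinate $l$. The Kullback–Leibler divergence is bounded by the chi-square divergence. By (5.11) and (5.12), the divergence between $k_\tau(\cdot|x)$ and $k_{\tau'}(\cdot|x)$ is therefore at most

$$C(a/\mu)^2\int|u_l(x+z)|^2\langle z\rangle^2dz\le C(a/\mu)^2H^{-2\alpha},$$

uniformly in $x\in I$. By (5.9), the density of the $Y$'s does not depend on $\tau$. The chain rule then bounds the divergence between the laws of all the data by $CN(a/\mu)^2H^{-2\alpha}$, for every sequential design. If

$$N(a/\mu)^2H^{-2\alpha}\le\eta^2\tag{5.13}$$

and $\eta$ is small, Pinsker's inequality shows that their total variation distance is at most $1/2$.

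*(v) A lower bound for the risk.* We apply Assouad's argument (see Tsybakov, 2009) to $G$. The functions $\sqrt2\cos\omega_lx$ are orthonormal on $[0,1]$, and

$$\int_0^1(f_\tau-f_0)\cos\omega_lx\,dx=a\tau_l/2.$$

With $\overline c_l=\int_0^1(\overline f-f_0)\cos\omega_lx\,dx$, Bessel's inequality gives

$$\|\overline f-f_\tau\|^2\ge2\sum_l(\overline c_l-a\tau_l/2)^2.\tag{5.14}$$

At most $2^{L-2}$ vertices lie outside $G$. Hence at least $2^{L-2}$ of the $2^{L-1}$ edges in direction $l$ have both ends in $G$. On each such edge, the two probabilities that $\overline c_l$ has the wrong sign add up to at least $1/2$. So the two expectations of $(\overline c_l-a\tau_l/2)^2$ add up to at least $a^2/8$. Summing over edges gives

$$\max_{\tau\in G}E_\tau\|\overline f-f_\tau\|^2\ge La^2/16.\tag{5.15}$$

*(vi) Choice of the parameters.* First take

$$\nu=0,\qquad L=H=\lceil N^{1/(2b+2\alpha+1)}\rceil,\qquad a=\eta L^{-b-1/2}.$$

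The conditions (5.10) hold because $b\ge\beta$ and $b\ge s-1/2-\theta$. Condition (5.13) holds by the choice of $L$. The bound (5.15) is of order $N^{-2b/(2b+2\alpha+1)}$.

If $\delta=1$, then $b=\beta$ and this term dominates $N^{-2\beta/(2\alpha+\delta)}$. If $\delta<1$, we also take

$$\nu=4\pi\lceil N^{1/(2\alpha+\delta)}\rceil,\qquad L=\lceil\nu^\delta\rceil,\qquad a=\eta'\mu L^{-1/2}.$$

Then $H\asymp\nu$, $L^{s-1/2}\asymp H^\theta$ and $N\le LH^{2\alpha}$. Thus (5.10) and (5.13) hold for a small constant $\eta'$. The bound (5.15) is now of order $\nu^{-2\beta}\asymp N^{-2\beta/(2\alpha+\delta)}$.

In both cases $H\ge N^{1/(2b+2\alpha+1)}$, so (5.12) shows that $k_\tau\in\mathcal K_N$. □

### Proof of Theorem 3.2

We use Ingster's mixture method; see Ingster and Suslina (2003). In (5.7) take

$$\nu=0,\qquad L=H=\lceil N^{1/(2b+2\alpha+1/2)}\rceil,\qquad a=\eta L^{-b-1/2}.$$

The conditions (5.10) hold, so $(f_\tau,k_\tau)\in\mathcal F\times\mathcal K_N$ for $\tau\in G$. By (5.14) with $\overline f=\chi$, we have $\|f_\tau-\chi\|^2\ge\eta^2L^{-2b}/2$. By (5.9), the $Y$'s have the same law as under $(\chi,k_0)$.

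The likelihood ratio of one calibration pair with respect to $k_0$ is $1+\sum_l\tau_lV_l$, where

$$V_l=-a\,\mathrm{Re}\,u_l(Y^*)/k_0(\varepsilon^*).$$

Under $k_0$ these variables are centred. Let $\Gamma$ be their covariance matrix. For $\zeta\in\mathbb R^L$ and $u=\sum\zeta_lu_l$,

$$\zeta^\top\Gamma\zeta\le Ca^2\int(1+y^2)|u(y)|^2dy\le Ca^2\int\big(|\widetilde u|^2+|\widetilde u'|^2\big)d\omega.$$

The function $\widetilde k_0$ is Lipschitz, with derivative $O(\langle\omega\rangle^{-\alpha})$ for $\omega\ne0$. Hence

$$|\widetilde u(\omega)|+|\widetilde u'(\omega)|\le CL^{-\alpha}\sum_l|\zeta_l|\langle\omega+\omega_l\rangle^{-2}.$$

The Cauchy–Schwarz inequality now shows that $\Gamma$ has operator norm at most $Ca^2L^{-2\alpha}$.

Let $\Lambda$ be the likelihood ratio of the uniform mixture over $G$ with respect to $P_{\chi,k_0}$. Let $\tau,\tau'$ be independent and uniform on the whole cube. For $\tau,\tau'\in G$ the number $1+\tau^\top\Gamma\tau'$ is nonnegative, so its $N$th power is at most $\exp(N\tau^\top\Gamma\tau')$. Therefore

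$$E_{\chi,k_0}\Lambda^2\le\Big(1-\frac1{4L}\Big)^{-2}E\exp(N\tau^\top\Gamma\tau').$$

Averaging over $\tau'$ and using $\cosh x\le e^{x^2/2}$, we get

$$E\exp(N\tau^\top\Gamma\tau')\le E\exp(N^2|\Gamma\tau|^2/2)\le\exp(CN^2a^4L^{1-4\alpha})\le\exp(C\eta^4).$$

For small $\eta$ and large $N$ it follows that $E_{\chi,k_0}\Lambda^2\le1+\epsilon^2$. The mixture is then within $\epsilon$ of $P_{\chi,k_0}$ in total variation. Hence at least one of its components gives $B$ probability at least $P_{\chi,k_0}(B)-\epsilon$. □

### Proof of Theorem 3.3

In view of Theorems 2.1 and 3.1, only the lower bound in $n$ remains. It is of the classical known-error type, and we verify it for our classes. Keep $k=k_0$ fixed and use the densities $f_\tau$, $\tau\in G$, with

$$\nu=0,\qquad L=\lceil n^{1/(2\beta+2\alpha+1)}\rceil,\qquad a=\eta L^{-\beta-1/2}.$$

They belong to $\mathcal F$, since this required only the first condition in (5.10). We have $k_0*f_\tau(y)\ge c\langle y\rangle^{-2}$. By (5.11), the Kullback–Leibler divergence between the laws of the $Y$'s at neighbouring vertices is at most $Cna^2L^{-2\alpha}\le C\eta^2$. The conditional law of the calibration data given the $Y$'s does not depend on $\tau$. So (5.15) applies and gives the bound $cn^{-2\beta/(2\beta+2\alpha+1)}$. □

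### Proof of Corollary 3.1

By Theorem 3.3, letting $n\to\infty$, the rate (1.1) is attainable if and only if both exponents of $1/N$ in (1.2) are at least $(\beta/\alpha)\wedge1$. Since $2b/(2b+2\alpha+1)<1$, this requires $\beta<\alpha$. The two conditions then read

$$\delta=0,\qquad b\ge\frac{\beta(2\alpha+1)}{2(\alpha-\beta)}.$$

The first is equivalent to $\theta=0$. The right side of the second exceeds $\beta$, so the second holds exactly when $s-1/2$ is at least this value. This is the stated condition on $s$. □
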